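# Learning node embeddings via summary graphs: a proof by substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings of a large graph can be learned on a small summary graph and then restored. Zhou, Liu, Koutra, Shen and Cheng explained this approach for DeepWalk, LINE and GCN. Their main theorem is an identity between the kernel matrices of the summary graph and of its configuration-based reconstruction, and its proof uses two lemmas and an induction.

We prove the identity in full by a single substitution. Once each edge weight is divided by the degrees of both endpoints, the only facts needed are the definitions of the reconstructed graph, the supernode degrees and the restoration matrix. We also derive the consequences for the three methods, and a short argument reduces the growth of the error bound from linear to square-root in the walk length.

## 1 Introduction

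Learning node embeddings is expensive on large graphs. One remedy is to merge nodes into supernodes, embed the resulting summary graph, and transfer the embeddings back to the original nodes.

Zhou et al. [1] identified what this procedure computes. They attach to each graph a kernel matrix $\mathcal K_\tau$ that covers DeepWalk, LINE and GCN. Their main result [1, Theorem 1] is

$$\mathcal K_\tau(\mathcal G_r)=R\,\mathcal K_\tau(\mathcal G_s)\,R^\top ,$$

where $\mathcal G_s$ is the summary graph, $\mathcal G_r$ is the approximation of the original graph reconstructed from it, and $R$ is an explicit restoration matrix. Their proof moves the reconstruction matrix past fractional powers of the degree matrix, one factor at a time.

In this note we show that this work disappears when the kernel is written in terms of $B=D^{-1}AD^{-1}$, where $A$ and $D$ are the adjacency and degree matrices. In this normalization, **reconstruction copies entries and summarization adds degrees**, and the identity follows by substitution. The whole proof is in Section 4.1. We also reprove the other theorems of [1], correcting a constant in one and making a hypothesis explicit in another. Table 1 compares the two treatments.

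**Table 1.** Comparison with [1], whose theorem numbering we keep. Here $\tau$ is the walk length, $c$ the normalization exponent and $K$ the number of layers.

| Result | In [1] | Here |
|---|---|---|
| **Theorem 1 (kernel identity)** | Two lemmas and an induction | One substitution |
| Theorem 2 (kernel error) | Factor $d_{\min}^{-1-2c}\,\tau$, with an incorrect exponent | Factor $\max_i d_i^{1-2c}\sqrt\tau$ |
| Theorem 3 (DeepWalk, LINE) | Factorizations are restored by $R$ | Same conclusion |
| Theorem 4 (GCN) | Error bound uses agreement at layer $K-1$ | Same bound under that hypothesis, and a factor $\sqrt K$ without it |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the proofs, and Section 5 concludes.

## 2 Related Work

**Embedding learning by summarization.** HARP [4], MILE [5] and GraphZoom [6] embed a coarsened graph and then refine the result. The analysis in [1] explains their restoration step, and it is continued in [2, 3]. Our comparisons and corrections concern the text of [1] only; we have not examined the proofs in [2, 3].

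**Coarsening and lifting.** Jin, Loukas and JaJa [7] relate the spectrum of a coarse graph to that of its uniform lift. Huang et al. [8] train graph neural networks on coarse graphs, and we use their convention for self-loops. Joly and Keriven [9] bound message-passing errors for smooth signals. Joly, Keriven and Roumy [10] write a coarse network as a network on the original nodes with propagation matrix $\Pi S\Pi$, where $S$ is the original propagation matrix and $\Pi$ is a projection. Our error analysis uses this description. It also adds successive projection errors in squares, a device familiar from tensor truncation [11].

**Merging twin nodes.** In a graph with node and edge weights, two nodes with identical edge weights can be merged, and their node weights added, without changing weighted homomorphism counts; see Lovász and Szegedy [12]. Heitzig et al. [13] use a version of this principle under the name node splitting invariance. A related device for Markov chains exchanges the two factors of a transition matrix [14].

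The principle behind our proof is therefore classical. Our contribution is to observe that Theorem 1 of [1] is twin merging for paths, with node weights $d_i$ and edge weights $A(i,j)/(d_id_j)$. The proofs below do not rely on any of the results cited in this section.

## 3 Preliminary

Graphs are finite and undirected, with nonnegative edge weights and positive degrees. Self-loops are allowed, and degrees are the row sums of the adjacency matrix. Table 2 lists the notation.

**Table 2.** Symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal G,\ \mathcal G_s,\ \mathcal G_r$ | Original, summary and reconstructed graph |
| $A,\ D,\ E$ | Adjacency, degree and embedding matrix of $\mathcal G$ |
| $B,\ N$ | $D^{-1}AD^{-1}$ and $D^{-1/2}AD^{-1/2}$ |
| Subscripts $s,\ r$ | The same matrices for $\mathcal G_s$ and $\mathcal G_r$ |
| $d_i,\ d^{(s)}_p$ | Degree of node $v_i$ and of supernode $\mathcal S_p$ |
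| $P,\ R$ | Membership and restoration matrix |

### 3.1 Graph Embedding

**DeepWalk and LINE.** As in [1], we adopt the model of Qiu et al. [15]. In it, DeepWalk [16] with window size $T$ and $b$ negative samples obtains $E$ from a factorization $M=EY^\top$ of

$$M=\log\Big(\frac{\operatorname{vol}(\mathcal G)}{bT}\sum_{\tau=1}^{T}(D^{-1}A)^\tau D^{-1}\Big),\qquad \operatorname{vol}(\mathcal G)=\sum_i d_i. \tag{1}$$

LINE [17] is the case $T=1$. The logarithm acts entrywise. To accommodate zero entries it may be replaced by $\log\max(x,1)$, which changes nothing below.

**GCN.** Given features $E^{(0)}=X$ and weight matrices $W^{(k)}$, a GCN [18] computes

$$E^{(k+1)}=\sigma\big(NE^{(k)}W^{(k)}\big),\qquad \sigma(x)=\max(x,0), \tag{2}$$

where $N$ is formed after a self-loop has been added at each node. When discussing GCN, we regard these loops as part of $\mathcal G$, added before summarization. A supernode then inherits the loops of its members, as in [8], and no further loops are added to $\mathcal G_s$ or $\mathcal G_r$.

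### 3.2 Graph Summarization

Partition the $n$ nodes into nonempty supernodes $\mathcal S_1,\dots,\mathcal S_{n_s}$. Let $P(p,i)=1$ if $v_i\in\mathcal S_p$, and $P(p,i)=0$ otherwise. The summary graph has adjacency matrix $A_s=PAP^\top$ and degrees

$$d^{(s)}_p=\sum_{v_i\in\mathcal S_p}d_i. \tag{3}$$

The configuration-based reconstruction $\mathcal G_r$ is defined by

$$A_r(i,j)=\frac{d_i}{d^{(s)}_p}\,A_s(p,q)\,\frac{d_j}{d^{(s)}_q}\qquad(v_i\in\mathcal S_p,\ v_j\in\mathcal S_q). \tag{4}$$

Row $i$ of $A_r$ sums to $(d_i/d_p^{(s)})\sum_qA_s(p,q)=d_i$, so $\mathcal G_r$ has the same degree matrix $D$ as $\mathcal G$.

## 4 Theoretical analysis

We first prove the kernel identity. We then bound the cost of replacing $\mathcal G$ by $\mathcal G_r$, and apply the results to the three embedding methods.

### 4.1 Approximating kernel matrices

**Definition 1 (Kernel matrix [1]).** For an exponent $c$ and an integer $\tau\ge1$,

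$$\mathcal K_\tau(\mathcal G)=\big(D^{-c}AD^{c-1}\big)^\tau D^{1-2c}.$$

In [1, Theorem 1], the exponent lies in $[0,1]$, and the step $\mathcal K_\tau(\mathcal G)\approx\mathcal K_\tau(\mathcal G_r)$ denotes the replacement of $A$ by $A_r$. The assertion to be proved is the following equality.

**Theorem 1.** *For every partition, every real $c$ and every integer $\tau\ge1$,*

$$\mathcal K_\tau(\mathcal G_r)=\big(D^{-c}A_rD^{c-1}\big)^\tau D^{1-2c}=R\,\mathcal K_\tau(\mathcal G_s)\,R^\top,$$

*where*

$$R(i,p)=\begin{cases}\big(d_i/d^{(s)}_p\big)^{1-c}&\text{if }v_i\in\mathcal S_p,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

*Proof.* Putting $A=DBD$ in Definition 1 gives, for any graph,

$$\mathcal K_\tau=D^{1-c}\,B\,D\,B\cdots D\,B\,D^{1-c}\qquad(\tau\text{ factors }B).$$

In matrix notation, (3), (4) and (5) read

$$PDP^\top=D_s,\qquad B_r=P^\top B_sP,\qquad D^{1-c}P^\top=RD_s^{1-c}.$$

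Hence

$$\mathcal K_\tau(\mathcal G_r)=\underbrace{D^{1-c}P^\top}_{RD_s^{1-c}}\,B_s\,\underbrace{PDP^\top}_{D_s}\,B_s\cdots\underbrace{PDP^\top}_{D_s}\,B_s\,\underbrace{PD^{1-c}}_{D_s^{1-c}R^\top}=R\,\mathcal K_\tau(\mathcal G_s)\,R^\top.\qquad\blacksquare$$

**Comparison with other proofs.** The proof in [1] uses the reconstruction matrix $Q=DP^\top D_s^{-1}$. It establishes $Q^\top D^{-1}Q=D_s^{-1}$ and $RD_s^{-c}=D^{-c}Q$, and then converts between $Q$ and $R$ twice in each induction step.

A shorter proof can be assembled from the lifting viewpoint of [7, 10]. One introduces $U=D^{1/2}P^\top D_s^{-1/2}$, checks that $U^\top U=I$ and $N_r=UN_sU^\top$, takes powers, and converts $U$ into $R$.

All three arguments ultimately rest on (3). The proof above uses (3)–(5) as they stand, so there is no intermediate lifting matrix to construct and no orthogonality relation to derive. The exponent $c$ appears only at the two ends of the product.

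Two values of $c$ are needed later.

**Corollary 1 ($c=1$).** *We have $R=P^\top$ and*

$$(D^{-1}A_r)^\tau D^{-1}=P^\top(D_s^{-1}A_s)^\tau D_s^{-1}P.$$

**Corollary 2 ($c=\frac12$).** *We have $R=U:=D^{1/2}P^\top D_s^{-1/2}$ and $N_r^\tau=UN_s^\tau U^\top$.*

### 4.2 Error analysis

How far is the restored kernel from that of the original graph? As in [1], we measure the quality of the summary by

$$\delta=\|N-N_r\|_F.$$

**Theorem 2.** *For every real $c$ and every integer $\tau\ge1$,*

$$\big\|\mathcal K_\tau(\mathcal G)-R\,\mathcal K_\tau(\mathcal G_s)R^\top\big\|_F\le\Big(\max_i d_i^{1-2c}\Big)\sqrt\tau\;\delta.$$

*Proof.* From $PDP^\top=D_s$ and $PAP^\top=A_s$ we get $U^\top U=I$ and $U^\top NU=N_s$. Thus $\Pi=UU^\top$ is an orthogonal projection, and $N_r=\Pi N\Pi$ by Corollary 2. Also $\|N\|_2\le1$, since $N$ is symmetric and similar to the stochastic matrix $D^{-1}A$.

Let $Z$ and $Y$ be matrices of the same size with $\Pi Y=Y$. Then

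$$NZ-N_rY=\Pi N(Z-Y)+(I-\Pi)(N-N_r)Z.$$

The two summands are orthogonal in the Frobenius inner product, so

$$\|NZ-N_rY\|_F^2\le\|Z-Y\|_F^2+\delta^2\|Z\|_2^2. \tag{6}$$

Applying (6) with $Z=N^t$ and $Y=N_r^t$ for $t=1,\dots,\tau-1$ gives $\|N^\tau-N_r^\tau\|_F^2\le\tau\delta^2$. By Theorem 1, the matrix to be bounded is

$$\mathcal K_\tau(\mathcal G)-\mathcal K_\tau(\mathcal G_r)=D^{1/2-c}\,(N^\tau-N_r^\tau)\,D^{1/2-c},$$

and $\|D^{1/2-c}\|_2^2=\max_id_i^{1-2c}$. $\blacksquare$

The bound printed in [1, Theorem 2] has the factor $d_{\min}^{-1-2c}\tau$, and its exponent has to be changed. At $c=\frac12$ and $\tau=1$ it would give $\delta\le\delta/d_{\min}^2$. This fails for a triangle merged into one supernode, where $d_{\min}=2$ and $\delta^2=\frac12$.

**Example 1 (the order $\sqrt\tau$ is optimal).** Let $\mathcal G$ consist of two disjoint cliques of size $m\ge3$, with a unit loop at every node. Form two supernodes from the cliques by exchanging one node of each.

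Let $a,y,z$ be unit vectors with entries $\pm1/\sqrt{2m}$. Take $a$ positive, let the signs of $y$ indicate the clique, and let the signs of $z$ indicate the corresponding supernode. Then $a\perp y,z$ and $\rho:=y^\top z=1-2/m$. Moreover,

$$N=aa^\top+yy^\top,\qquad \Pi=aa^\top+zz^\top,\qquad N_r=aa^\top+\rho^2zz^\top.$$

Hence $\delta^2=1-\rho^4\le8/m$. For $\tau=m$,

$$\|N^\tau-N_r^\tau\|_F\ge1-\rho^{2m}\ge1-e^{-4}>\tfrac13\sqrt\tau\,\delta.$$

Since $\mathcal G$ is regular, it attains the bound of Theorem 2 within a factor of 3 for every $c$.

### 4.3 Approximating DeepWalk / LINE

The approximation $E\approx RE_s$ in [1, Theorem 3] consists of replacing $\mathcal G$ by $\mathcal G_r$ and applying the following exact statement. We deduce it from the kernel identity as [1] does.

**Theorem 3.** *Let $R=P^\top$. The matrices (1) of $\mathcal G_r$ and $\mathcal G_s$ satisfy $M_r=RM_sR^\top$. Consequently, if $M_s=E_sY_s^\top$, then $M_r=(RE_s)(RY_s)^\top$.*

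*Proof.* The two graphs have the same volume by (3). Let $v_i\in\mathcal S_p$ and $v_j\in\mathcal S_q$. By Corollary 1, entry $(i,j)$ inside the logarithm for $\mathcal G_r$ equals entry $(p,q)$ inside the logarithm for $\mathcal G_s$. Hence $M_r(i,j)=M_s(p,q)$. $\blacksquare$

### 4.4 Approximating GCN

In this subsection $R=U$, and degrees include the added self-loops.

**Theorem 4.** *Run $K\ge1$ layers of (2) with common weight matrices on $\mathcal G$, $\mathcal G_r$ and $\mathcal G_s$, with input features $X$, $X$ and $R^\top X$ respectively. Then $E_r^{(K)}=RE_s^{(K)}$, and*

$$\big\|E^{(K)}-RE_s^{(K)}\big\|_F\le\sqrt K\,\delta\,\|X\|_F\prod_{l=0}^{K-1}\|W^{(l)}\|_2.$$

*If in addition $E_s^{(K-1)}=R^\top E^{(K-1)}$, the factor $\sqrt K$ can be omitted.*

*Proof.* Each row of $R$ has exactly one nonzero entry, which is positive, so $\sigma(RZ)=R\,\sigma(Z)$ for every $Z$. Suppose that $R^\top E_r^{(k)}=E_s^{(k)}$, as holds for $k=0$. By Corollary 2,

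$$E_r^{(k+1)}=\sigma\big(RN_sE_s^{(k)}W^{(k)}\big)=RE_s^{(k+1)}.$$

Since $R^\top R=I$, the supposition holds for $k+1$. Thus $E_r^{(k)}=RE_s^{(k)}$, and in particular $\Pi E_r^{(k)}=E_r^{(k)}$, for all $k\ge1$.

For the bound, put

$$\varepsilon_k=\|E^{(k)}-E_r^{(k)}\|_F,\qquad w_k=\|X\|_F\prod_{l<k}\|W^{(l)}\|_2.$$

The function $\sigma$ is 1-Lipschitz and fixes $0$, so $\|E^{(k)}\|_2\le\|E^{(k)}\|_F\le w_k$ and $\varepsilon_1\le\delta w_1$. For $k\ge1$, inequality (6) with $Z=E^{(k)}$ and $Y=E_r^{(k)}$ gives

$$\varepsilon_{k+1}^2\le\|W^{(k)}\|_2^2\,\big(\varepsilon_k^2+\delta^2w_k^2\big).$$

By induction, $\varepsilon_K^2\le K\delta^2w_K^2$.

Under the additional hypothesis, $RE_s^{(K)}=\sigma(N_rE^{(K-1)}W^{(K-1)})$. Therefore

$$\varepsilon_K\le\|(N-N_r)E^{(K-1)}W^{(K-1)}\|_F\le\delta w_K.\qquad\blacksquare$$

Since $\|W\|_2\le\|W\|_F$, the last assertion recovers the bound of [1, Theorem 4]. The proof there uses the additional hypothesis when it replaces $E_s^{(K-1)}$ by $R^\top E^{(K-1)}$.

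Common weights alone do not give that bound. In Example 1, take $K=m$, the nonnegative feature vector $X=a+y$, and scalar weights $W^{(l)}=1$. All entries stay nonnegative, so $\sigma$ has no effect, and

$$\|E^{(K)}-RE_s^{(K)}\|_F=\|y-\rho^{2m+1}z\|_2\ge1-e^{-4},\qquad\text{while}\qquad\delta\|X\|_F\le\frac4{\sqrt K}.$$

A factor of order $\sqrt K$ is therefore necessary in general.

## 5 Conclusion

The kernel identity of Zhou et al. follows by substituting three definitions into one product, once the kernel is expressed through $D^{-1}AD^{-1}$. The restoration rules for DeepWalk, LINE and GCN follow from it. A single orthogonal decomposition then bounds both the kernel error and the GCN error, with the optimal square-root dependence on walk length and depth.

As in [1], the GCN comparison assumes common weights, and the DeepWalk statement concerns the factorization model. Comparing independently trained embeddings would require a further analysis of the training procedure.
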